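# Finding MAPs in subexponential time on a random family of belief networks of nearly maximum treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

A MAP of a belief network is a most probable full assignment given the evidence. Junction-tree methods find one, whatever the probability tables, in time exponential in the treewidth. We give a random family of two-layer network structures, with $n$ roots and treewidth $(1-o(1))n$, on which this exponent is not optimal. Fix the number of values per variable. For almost every structure in the family and for **all** rational tables, an exact MAP can be found in time $2^{o(n)}$ times a polynomial in the input length. The tables may contain zeros, have any dynamic range, and be chosen after the structure.

Within the same bound, a randomized algorithm estimates posterior probabilities to any fixed relative error. A single semidefinite program of size $2^{o(n)}$ maximizes every pairwise objective on these structures, up to an error of $2^{-n/\log\log n}$ times the objective's magnitude. By padding, we obtain networks of superlogarithmic treewidth whose cost-based abduction systems are polynomially solvable for all positive rational tables. The savings are asymptotic only.

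## 1. Introduction

A cost-based abduction system [5] consists of Horn rules, a cost for assuming each hypothesis, and a goal. One seeks a cheapest set of assumptions from which the goal follows.

A belief network is a directed acyclic graph of random variables, each with a table of probabilities conditional on its parents. The probability of a full assignment is the product of the entries it selects. Finding a most probable full assignment that agrees with given evidence is the MAP problem, and it is NP-hard [27].

Abdelbar [1] transformed the MAP problem to cost-based abduction in linear time, making Santos' integer programming method [24] available for it. With the totally unimodular systems of [25] in mind, he asked whether some class of belief networks yields polynomially solvable systems.

If the class is defined by structure alone, with the tables left arbitrary, the standard answer is treewidth. With $q$ values per variable and a moral graph of treewidth $t$, the junction-tree method [16] takes $q^{t}$ times a polynomial number of steps. For fixed $q\ge2$, this is polynomial exactly when $t$ is at most logarithmic in the input length.

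Several results suggest that nothing essentially better is possible on any structure.

- Marx [17] ruled out the exponent $o(t/\log t)$ on every class of unbounded treewidth, under the Exponential Time Hypothesis, and conjectured that $o(t)$ is impossible. Kwisthout, Bodlaender and van der Gaag [14] carried the bound over to belief networks. These statements allow unbounded domains.
- For binary variables, Chandrasekaran, Srebro and Harsha [4] asked how the cost of inference grows on the easiest graphs of treewidth $t$. They proved conditional superpolynomial lower bounds.
- Aboulker et al. [2] conjectured that exact linear programming formulations for binary variables need size $2^{\Omega(t)}$ on every graph. For general constraint satisfaction, even semidefinite relaxations need exponential size [12].

The published algorithms we know of with exponent $o(t)$ restrict the instances. Rosenthal's [23] works for random inputs on hypercube patterns, and Cheng and Pan's [6] uses the linear structure of codes.

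In this paper, we obtain the exponent $o(t)$ for fixed $q$ with no restriction on the tables. Put
$$T(n)=2^{n/(\log\log n)^{1/250}}.$$
For infinitely many $n$, we define a random structure with $n$ roots and a layer of findings, each having at most two parents. With probability $1-o(1)$, its treewidth is $(1-o(1))n$ and the following statements hold.

1. For all rational tables and all evidence, of total length $L$, a MAP can be found deterministically in time $T(n)\,\mathrm{poly}(L)$ (Theorem 8).
2. For the same inputs, a randomized algorithm estimates posterior probabilities to relative error $\xi$ in time $T(n)\,\mathrm{poly}(L,1/\xi)$ (Theorem 10).
3. One semidefinite program of size at most $T(n)$ maximizes every real pairwise objective $f$ on the structure to within $2^{-n/\log\log n}\|f\|$ (Theorem 11). Here $\|f\|$ is the sum of the largest absolute entries of the tables of $f$.

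Corollary 9 then answers Abdelbar's question with a class on which every junction tree has superpolynomial size.

Our structures have no small vertex separators, yet under any weighting a small fraction of the edge weight separates them. Rosenthal [23] exploited the same feature of the cube. Together with correlation rounding [3,20,9], it yields an approximation algorithm.

The difficulty is to make that algorithm exact. For hard constraints one can sparsify [8], because implied constraints may be discarded, but every soft table can affect the optimum. Our main new tool is an exchange argument (Lemmas 3 and 5). It shows that on a randomly wired graph, no choice of tables lets near-optimal assignments vary freely on many interacting variables. A fingerprint argument in the spirit of Kleitman and Winston [11] then confines those assignments to few smaller subproblems.

## 2. Algorithm

This section defines the structures and the algorithm. All proofs are in Section 3.

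**Notation.** Fix $q\ge2$. Let $j$ be an integer that is sufficiently large in terms of $q$. Constants in $O(\cdot)$ may depend on $q$. Put
$$\varepsilon=2^{-j},\quad d=\varepsilon^{-120},\quad \Delta=d2^d,\quad K=\Delta^7,\quad n=2^{d+K},$$
$$\delta=\varepsilon^3,\quad \beta=\varepsilon/q^4,\quad m=\varepsilon^{-16},\quad r=n/m .$$
Since $\log\log n=\Theta(d)$, we have $2^{O(\sqrt\varepsilon\,n)}\le T(n)$.

Let $V=\{0,1\}^d\times\{\pm1\}^K$. The first component of a vertex $v$ is its *cell*. The second is its *label* $(\ell_1(v),\dots,\ell_K(v))$.

For each vertex $u$, consider each cell within Hamming distance $\varepsilon^{-61}$ of the cell of $u$. Draw $d$ arcs from $u$ to independent uniform vertices of that cell. Call the resulting graph $G$. At most $\Delta$ arcs leave any vertex. An arc is named by its tail, target cell and serial number, so a set of arcs can be specified before the heads are drawn.

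The structure $B(G)$ has a root for each vertex and a finding for each arc. The parents of a finding are the ends of its arc. Every variable takes values in $[q]=\{1,\dots,q\}$.

**Notation.** A *score* is a real function on $[q]^V$ of the form
$$f(x)=\sum_v f_v(x_v)+\sum_{e=(u,v)}f_e(x_u,x_v).$$
By merging tables, we assume that loops carry the zero table. We assume the same for all but one of the arcs joining any two vertices.

A *box* is a product $\mathcal D=\prod_vD_v$ of nonempty subsets of $[q]$. Its *size* is $\sum_v|D_v|$, and $\mathrm{opt}(\mathcal D)$ is the maximum of $f$ on it. For a partial assignment $\alpha$ with values in $\mathcal D$, the sub-box of assignments extending $\alpha$ is $\mathcal D|\alpha$.

The *strength* of $e=(u,v)$ in $\mathcal D$ is
$$w_e=\max_{a,a'\in D_u,\ b,b'\in D_v}\big|f_e(a,b)-f_e(a,b')-f_e(a',b)+f_e(a',b')\big|.$$
A *$\lambda$-loading* gives each arc a load $0\le b_e\le\min(1,w_e^2/\lambda^2)$, with total load at most $m$ on the arcs meeting any vertex. Let $\nu(\lambda)$ be the maximum of $\sum_eb_e$.

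Fix $\lambda_0\in(0,1]$ no larger than any positive strength in any box. For rational tables, the reciprocal of a common denominator will do. The *scale* of $\mathcal D$ is the least $\lambda\in\{\lambda_0,2\lambda_0,4\lambda_0,\dots\}$ with $\nu(\lambda)\le4\varepsilon mn$. Its *margin* is
$$\tau=\varepsilon^2r\lambda=\varepsilon^{18}\lambda n .$$
Dividing a $(\lambda/2)$-loading by 4 gives a $\lambda$-loading. Hence the scale satisfies
$$\nu(\lambda)>\varepsilon mn\quad\text{whenever }\lambda>\lambda_0.\tag{1}$$

**Notation.** A *local family* $\mu$ on $\mathcal D$ specifies a probability distribution on $\prod_{v\in A}D_v$ for every $A\subseteq V$ with $|A|\le11\varepsilon n$, with consistent marginals. Write $\mu(f)$ for the sum of the expectations of the tables of $f$. Let $\mathrm{lp}(\mathcal D)$ be the maximum of $\mu(f)$. This is a Sherali–Adams relaxation [26] of size $2^{O(j\varepsilon n)}$.

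**Algorithm 1.**

*Input:* a score $f$, a box $\mathcal D$ and a stopping scale $\Lambda\ge\lambda_0$.

*Output:* a list of sub-boxes, called leaves.

*Procedure:*

(i) Compute the scale $\lambda$ and margin $\tau$ of $\mathcal D$. If $\lambda\le\Lambda$, output $\mathcal D$ and return.

(ii) Let $\mathcal A$ be the set of partial assignments $\alpha$ to at most $r$ vertices, with values in $\mathcal D$, such that
$$\mathrm{lp}(\mathcal D|\alpha)\ge\mathrm{lp}(\mathcal D)-2\tau .$$

(iii) For a vertex $v$ not assigned by $\alpha$, write
$$D_v^\alpha=\{a\in D_v:\alpha\cup\{v\mapsto a\}\in\mathcal A\},$$
using the current $\mathcal A$. Call $\alpha\in\mathcal A$ *narrow* if $|\alpha|<r$ and $D_v^\alpha\ne D_v$ for more than $\delta n$ unassigned vertices. While a narrow $\alpha$ exists:

- record as a *child* the box given by $\alpha$ and the sets $D_v^\alpha$, unless one of these sets is empty;
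- delete $\alpha$ from $\mathcal A$.

(iv) Apply the procedure to every child.

## 3. Analysis

We use two standard facts.

- *McDiarmid's inequality* [18]. Suppose $\Phi$ is a function of $t$ independent variables, and changing one variable changes $\Phi$ by at most 1. Then each of the events $\pm(\Phi-\mathbb E\Phi)\ge a$, for $a\ge0$, has probability at most $e^{-2a^2/t}$.
- *Pajor's lemma* [19]. A family of sign patterns on a finite set shatters at least as many subsets as it has members. A subset is shattered if every pattern on it occurs as a restriction.

**Definition 2.** The graph $G$ is *good* if it has the following two properties.

(G1) Its treewidth is at least $(1-3\varepsilon)n-1$.

(G2) Let $S$ be any set of arcs and let $W\subseteq V$. Let $x^1,\dots,x^K\in[q]^V$ be such that, for each $v\in W$, the value $x_v^k$ depends on $k$ only through $\ell_k(v)$. Then there are $y^1,\dots,y^K\in[q]^V$ satisfying (a)–(c).

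- (a) $y^k$ agrees with $x^k$ on $W$ for every $k$.
- (b) Each value at each vertex occurs equally often among the $y^k$ and among the $x^k$. So does each pair of values on each arc outside $S$.
- (c) All but at most $n/\Delta$ vertices $u$ are *regular*. This means that for every $s:[q]\to\{\pm1\}$ and every set $I$ of one to four arcs of $S$ leaving $u$,
$$\Big|\frac1K\sum_k s(y_u^k)\prod_{e\in I}\ell_k(\mathrm{head}\,e)\Big|\le\frac1{10\Delta^2}.\tag{2}$$

Property (G2) does not mention a score. Condition (b) preserves the total contribution of every table outside $S$ exactly, however large its entries are. This is what permits arbitrary tables.

**Lemma 3.** *The graph $G$ is good with probability tending to 1 as $j\to\infty$.*

**Proof.** We prove (G1) first. Fix disjoint sets $A,B\subseteq V$ of size at least $\varepsilon n$. Call a cell an $A$-cell if at least an $\varepsilon/2$ fraction of it lies in $A$, and define $B$-cells likewise. Each kind makes up at least an $\varepsilon/2$ fraction of the cells.

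Apply McDiarmid's inequality to the distance from a set. It shows that two subsets of $\{0,1\}^d$ at distance more than $\varepsilon^{-61}$ have densities whose product is at most $\exp(-\varepsilon^{-2})$. So at least an $\varepsilon/4$ fraction of all cells are $A$-cells within that distance of a $B$-cell.

These cells contain at least $\varepsilon^2n/8$ vertices of $A$. The probability that no arc goes from $A$ to $B$ is therefore at most $\exp(-d\varepsilon^3n/16)$. There are at most $3^n$ pairs $(A,B)$, so with probability $1-o(1)$ every pair is joined.

A graph of treewidth $t$ has a set of at most $t+1$ vertices whose deletion leaves no component with more than half of the remaining vertices [22]. The components can be grouped into two sides, each with at least a third of those vertices. Hence $n-t-1<3\varepsilon n$, which gives (G1).

For (G2), let a *description* consist of the sets $S$ and $W$, two values for each vertex of $W$, and all the counts in (b). The number of descriptions is at most
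$$2^{\Delta n}(q^2+1)^n(K+1)^{(q+q^2\Delta)n}\le\exp(d^4\Delta n).$$
Fix a description and expose the heads of the arcs outside $S$. If any $K$-tuple fits the description, let $y$ be the lexicographically first one.

The tuple $y$ is independent of the heads of the arcs in $S$. The labels of those heads are independent uniform sign strings. By Hoeffding's inequality, each instance of (2) fails with probability at most $2\exp(-\Delta^3/200)$. A vertex has at most $2^q\Delta^4$ instances, so it is irregular with probability at most $\exp(-\Delta^3/300)$.

Given the exposed heads, these events are independent for different vertices. Thus (c) fails with probability at most $2^n\exp(-\Delta^2n/300)$. The sum of this bound over all descriptions is $o(1)$. Every tuple $x$ in (G2) fits its own description, so the required $y$ exists. ∎

From now on, $G$ is good.

Any $j$ of the $d$ cell coordinates split $V$ into $1/\varepsilon$ *parts* of size $\varepsilon n$. For a local family $\mu$, define
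$$H^*(\mu)=\min\Big(H(x_Y)+\sum_{\text{parts }C}H(x_C\mid x_Y)\Big).$$
The minimum is over all such splittings and all $Y\subseteq V$ with $|Y|\le10\varepsilon n$. Entropies are in nats. This is a block version of Risteski's entropy proxy [21]. The next lemma adapts correlation rounding [3,20,9].

**Lemma 4.** *Let $\mathcal D$ have scale $\lambda$ and margin $\tau$. Let $\mu$ be a local family on a box $\mathcal D'\subseteq\mathcal D$. There is a distribution $\rho$ on $\mathcal D'$ with*
$$\mathbb E_\rho f\ge\mu(f)-\varepsilon\tau,\qquad H(\rho)\ge H^*(\mu).$$
*In particular, $\mathrm{opt}(\mathcal D')\le\mathrm{lp}(\mathcal D')\le\mathrm{opt}(\mathcal D')+\varepsilon\tau$. If $\lambda=\lambda_0$, then $\mathrm{lp}(\mathcal D')=\mathrm{opt}(\mathcal D')$.*

**Proof.** Take an optimal $\lambda$-loading $b$ for $\mathcal D$. At most $8\varepsilon n$ vertices have load exactly $m$; call them saturated. By optimality, $b_e=\min(1,w_e^2/\lambda^2)$ on every arc that avoids the saturated vertices.

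A random choice of $j$ coordinates separates the ends of an arc with probability at most $j\varepsilon^{-61}/d\le\varepsilon^{58}$. So we can fix a splitting whose cut arcs have total load at most $4\varepsilon^{59}mn\le\varepsilon^{42}n$.

Let $X$ consist of the saturated vertices and one end of each cut arc with $b_e=1$. Then $|X|\le9\varepsilon n$. The set $E'$ of cut arcs avoiding $X$ satisfies
$$\sum_{e\in E'}w_e^2\le\lambda^2\varepsilon^{42}n.\tag{3}$$
If $\lambda=\lambda_0$, all arcs in $E'$ have strength zero.

Let $Y_i$ be $X$ together with $i$ independent uniform vertices. Put $h_i=\mathbb E\,\frac1n\sum_uH(x_u\mid x_{Y_i})$. Then $0\le h_i\le\ln q$, and
$$h_i-h_{i+1}=\mathbb E\,\frac1{n^2}\sum_{u,v}I(x_u;x_v\mid x_{Y_i}).$$
Summing over $0\le i<\varepsilon n$ gives a set $Y\supseteq X$ with $|Y|\le10\varepsilon n$ and
$$\sum_{u,v}I(x_u;x_v\mid x_Y)\le n\ln q/\varepsilon.\tag{4}$$

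Define $\rho$ by sampling $x_Y$ from $\mu$, and then sampling each part independently from its conditional distribution given $x_Y$. Its entropy is one of the terms defining $H^*(\mu)$. It agrees with $\mu$ on every vertex and on every arc outside $E'$.

For $e=(u,v)\in E'$, subtracting functions of one variable from $f_e$ leaves a table bounded in absolute value by $w_e$. By Pinsker's and Jensen's inequalities, the loss on $e$ is at most $w_e\sqrt{2I(x_u;x_v\mid x_Y)}$. By (3), (4) and Cauchy–Schwarz, the total loss is at most
$$\lambda n\sqrt{2\varepsilon^{41}\ln q}\le\varepsilon\tau .$$
The loss is zero when $\lambda=\lambda_0$. ∎

For the next two lemmas, fix a box $\mathcal D$ with scale $\lambda$ and margin $\tau$. Let
$$F=\{x\in\mathcal D:f(x)\ge\mathrm{opt}(\mathcal D)-3\tau\}.$$
Suppose values $a_v^+,a_v^-\in D_v$, possibly equal, have been chosen for every $v$. For $e=(u,v)$, put
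$$J_e=\tfrac14\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'f_e(a_u^\sigma,a_v^{\sigma'}).$$
Call $U\subseteq V$ *shattered* if for every $\sigma\in\{\pm1\}^U$ some $x\in F$ has $x_v=a_v^{\sigma_v}$ for all $v\in U$.

**Lemma 5.** *Let $U$ be shattered. Give the arcs inside $U$ weights $0\le c_e\le16J_e^2/\lambda^2$, with total weight at most 1 on the arcs meeting any vertex. Then $\sum_ec_e<\beta r/24$.*

**Proof.** Suppose not. A random bipartition shows that $U$ splits into $U'$ and $W$ so that the set $S$ of arcs from $U'$ to $W$ has weight at least $\beta r/96$.

For $u\in U'$, let $S_u$ be the arcs of $S$ leaving $u$. Put
$$h_u^k=\sum_{e\in S_u}J_e\,\ell_k(\mathrm{head}\,e),\qquad g_u=\Big(\sum_{e\in S_u}J_e^2\Big)^{1/2}.$$
Since $c(S_u)\le1$, we have $g_u\ge\frac\lambda4\sqrt{c(S_u)}\ge\frac\lambda4c(S_u)$.

Because $U$ is shattered, for each $k\le K$ there is an $x^k\in F$ with the following values:

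- each $v\in W$ takes the value $a_v^{\ell_k(v)}$;
- each $u\in U'$ takes a value $a_u^\sigma$ with $\sigma h_u^k=-|h_u^k|$.

Let $y^1,\dots,y^K$ be given by (G2). By (b), every $y^k$ lies in $\mathcal D$, and $y_u^k\in\{a_u^+,a_u^-\}$ for $u\in U'$.

Let $s_u(a)$ be $1$ if $a=a_u^+$ and $-1$ otherwise. On the chosen values, $f_e$ is a sum of functions of one variable plus $J_e$ times the product of the two signs. If the two values coincide at either end, then $J_e=0$. So (a) and (b) give
$$\sum_k\big(f(y^k)-f(x^k)\big)=\sum_{u\in U'}\sum_k\big(|h_u^k|+s_u(y_u^k)h_u^k\big).\tag{5}$$
Every summand on the right is nonnegative. In particular, irregular vertices cause no loss, whatever the size of their tables.

Let $u$ be regular, and write $\langle\cdot\rangle$ for the average over $k$. We have $\sum_{e\in S_u}|J_e|\le\sqrt\Delta\,g_u$. Expanding the powers and using (2) gives
$$\langle h_u^2\rangle\ge0.9g_u^2,\qquad \langle h_u^4\rangle\le3.1g_u^4,\qquad |\langle s_u(y_u)h_u\rangle|\le0.1g_u .$$
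If $g_u>0$, Hölder's inequality gives
$$\langle|h_u|\rangle\ge\langle h_u^2\rangle^{3/2}\langle h_u^4\rangle^{-1/2}\ge0.48g_u .$$
Thus each regular $u$ contributes at least $Kg_u/3$ to (5). The right side of (5) is therefore at least
$$\frac{K\lambda}{12}\Big(\frac{\beta r}{96}-\frac n\Delta\Big)>3K\varepsilon^2r\lambda=3K\tau .$$
The left side is at most $3K\tau$, because $x^k\in F$ and $y^k\in\mathcal D$. This is a contradiction. ∎

**Lemma 6.** *If $\lambda>\Lambda$, every $x\in\mathcal D$ with $f(x)\ge\mathrm{opt}(\mathcal D)-\tau$ lies in a child of $\mathcal D$.*

**Proof.** By Lemma 4, every restriction of such an $x$ to at most $r$ vertices is initially in $\mathcal A$. If step (iii) deletes any of these restrictions, the first one deleted records a child containing $x$. So it suffices to show that the empty assignment is deleted.

Suppose it survives, and let $\mathcal A$ now denote the final set. No member of $\mathcal A$ is narrow. By Lemma 4, each member extends to an assignment in $F$. We will find a shattered set that contradicts Lemma 5.

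By (1), there is a $\lambda$-loading $b$ of total more than $\varepsilon mn$. Choose all the values $a_v^\pm\in D_v$ independently and uniformly. Each loaded arc has $4|J_e|=w_e$ with probability at least $q^{-4}$. Fix a choice for which such arcs carry load at least $\beta mn$, and set all other loads to zero. Now $b_e\le\min(1,16J_e^2/\lambda^2)$. Write $b(u,v)$ for the load between $u$ and $v$.

Draw independent uniform vertices $v_1,\dots,v_r$ and signs $\sigma_1,\dots,\sigma_r$. Add the assignments $v_i\mapsto a_{v_i}^{\sigma_i}$ one at a time. Since no member of $\mathcal A$ is narrow, the vertices are distinct and we stay in $\mathcal A$ with probability at least
$$(1-\delta-r/n)^r\ge e^{-4\delta r}.$$
Let $I$ be an independent uniform subset of $[r]$. For each sequence of distinct vertices, apply Pajor's lemma to the sign patterns that $F$ realizes on it. This gives
$$\Pr\big[\text{the }v_i\text{ are distinct and }\{v_i:i\in I\}\text{ is shattered}\big]\ge e^{-4\delta r}.\tag{6}$$

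Let $\Phi$ be the maximum total of weights $0\le c_{ii'}\le b(v_i,v_{i'})$ on the unordered pairs in $I$, with total at most 1 at each index. One feasible choice is
$$c_{ii'}=\frac{b(v_i,v_{i'})}{1+\sum_{t\ne i,i'}\big(b(v_i,v_t)+b(v_{i'},v_t)\big)}.$$
It is feasible because loads are at most 1, so the denominator is at least the total load at either index.

Given $v_i$ and $v_{i'}$, the denominator has mean at most $1+2rm/n=3$. Also $\mathbb E\,b(v_i,v_{i'})\ge2\beta/r$. By Jensen's inequality,
$$\mathbb E\Phi\ge\binom r2\cdot\frac14\cdot\frac{2\beta}{r}\cdot\frac13=\frac{\beta(r-1)}{12}.$$
Changing one vertex $v_i$, together with the membership of $i$ in $I$, changes $\Phi$ by at most 1. Therefore
$$\Pr[\Phi<\beta r/24]\le e^{-2\beta^2r/625}<e^{-4\delta r}.$$
Together with (6), this gives a shattered set carrying weight at least $\beta r/24$, contrary to Lemma 5. ∎

**Lemma 7.** *A box has at most $(eqm)^r$ children, each smaller in size by at least $\delta n$. Algorithm 1 makes at most $e^{\varepsilon n}$ calls. For rational scores, it takes $2^{O(j\varepsilon n)}$ times a polynomial in the input length.*

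**Proof.** There are at most $(eqn/r)^r$ partial assignments in step (ii), and each records at most one child. Narrowness gives the decrease in size.

The recursion therefore has depth at most $q/\delta$. The number of calls is $\exp(O(j\varepsilon^{13}n))\le e^{\varepsilon n}$.

In each call, finding the scale takes polynomially many linear programs of polynomial size. Step (ii) solves at most $(eqm)^r$ linear programs of size $2^{O(j\varepsilon n)}$. Step (iii) is polynomial in $|\mathcal A|$ and $n$. ∎

**Theorem 8.** *Let $q$ be fixed, $j$ sufficiently large and $G$ good. For all rational tables on $B(G)$ and all evidence of positive probability, of total length $L$, a MAP can be found deterministically in time $T(n)\,\mathrm{poly}(L)$. The moral graph of $B(G)$ has treewidth at least $(1-3\varepsilon)n-1$.*

**Proof.** The moral graph contains $G$, so the treewidth bound follows from (G1).

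For an assignment $x$ to the roots, let $\psi(x)$ be the largest probability of a full assignment that extends $x$ and agrees with the evidence, or zero if there is none. This is a product of one factor per root and one per finding, since unobserved findings can be maximized separately.

Each positive value of $\psi$ has numerator and denominator at most $2^L$. So distinct positive values differ by a factor of at least $1+2^{-2L}$.

Round the logarithm of each positive factor to a multiple of $2^{-4L}$, and replace $\ln0$ by $-(L+qn+2)$. This gives a rational score $f$ whose maximizers also maximize $\psi$. Take $\lambda_0=2^{-4L}$.

Run Algorithm 1 on $[q]^V$ with $\Lambda=\lambda_0$. By Lemma 6, some leaf contains a maximizer of $f$. By Lemma 4, $\mathrm{lp}=\mathrm{opt}$ on every sub-box of a leaf. Select a leaf of largest value. Fix its variables one at a time, keeping the value of $\mathrm{lp}$ unchanged. Finally, give each unobserved finding its best value. Lemma 7 bounds the time. ∎

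**Corollary 9.** *For fixed $q$, there is an infinite class of two-layer network structures in which a member with $M$ nodes has moral treewidth*
$$\Omega\big(\log M\,(\log\log\log M)^{1/250}\big),$$
*and on which the MAP problem is polynomially solvable for all rational tables. For strictly positive tables, the cost-based abduction systems that [1] produces from this class are polynomially solvable.*

**Proof.** For each large $j$, take $\lceil T(n)\rceil$ disjoint copies of $B(G)$ for a good $G$. Then $\log M=\Theta(n/(\log\log n)^{1/250})$, which gives the treewidth bound. Apply Theorem 8 to each copy.

The finite costs in the system of [1] are the logarithms of the table entries, up to sign and a common offset. By [1, Lemmas 3 and 4], a MAP yields a least-cost proof. ∎

**Theorem 10.** *Under the hypotheses of Theorem 8, the probability of the evidence, and the posterior probability of any partial assignment, can be estimated within a factor $1\pm\xi$ with probability at least $3/4$. The time required is $T(n)\,\mathrm{poly}(L,1/\xi)$.*

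**Proof.** A posterior probability is a ratio of two probabilities of evidence, so it suffices to estimate the latter.

Define $\psi$ and $f$ as in Theorem 8, but give each unobserved finding the factor 1. We need $P=\sum_x\psi(x)$. Maximizing $f$ decides whether $P=0$, so assume $P>0$. Write $Z(\mathcal D)=\sum_{x\in\mathcal D}e^{f(x)}$. Then $\psi\le2e^f$ and $Z([q]^V)\le3P$.

First, we estimate $Z$ crudely on an arbitrary box. Run Algorithm 1 with $\Lambda=q\varepsilon^{-18}$. At a non-leaf $\mathcal D$ we have $\tau\ge qn$. By Lemma 6, the assignments in no child have total weight at most
$$q^ne^{\mathrm{opt}(\mathcal D)-qn}\le e^{\mathrm{opt}(\mathcal D)}.$$
Some child contains a maximizer. So $Z(\mathcal D)$ is at most twice the sum of $Z$ over its children. By Lemma 7, the largest value of $Z$ on a leaf is within a factor $e^{2\varepsilon n}$ of its value on the starting box.

On a leaf, let $\Psi=\max_\mu(\mu(f)+H^*(\mu))$. The Gibbs variational principle states that $\ln Z=\max_\rho(\mathbb E_\rho f+H(\rho))$. Subadditivity of entropy and Lemma 4 therefore give
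$$\ln Z\le\Psi\le\ln Z+q\varepsilon n .$$
Conditional entropy is concave in the joint distribution, so $H^*$ is concave. The ellipsoid method [7] computes $\Psi$ to within 1 in time $2^{O(j\varepsilon n)}\mathrm{poly}(L)$. We can thus estimate $Z$ on any box within the factor $A=e^{(q+3)\varepsilon n}$.

Next, we sharpen the estimate by sampling, in the spirit of Sinclair and Jerrum [28]. Split $V$ into $g=\lceil\varepsilon^{-1/2}\rceil$ nearly equal blocks. Assign the blocks in turn. Choose the values of each block with probability proportional to the estimate of $Z$ on the resulting box.

The probability $p(x)$ of producing $x$ is known, and it is at least $A^{-2g}e^{f(x)}/Z([q]^V)$. Hence $\psi(x)/p(x)$ has mean $P$ and lies in $[0,6A^{2g}P]$. By Chebyshev's inequality, averaging $O(A^{2g}/\xi^2)$ samples suffices. The total time is $2^{O(\sqrt\varepsilon\,n)}\mathrm{poly}(L,1/\xi)$. ∎

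Algorithm 1 branches in a way that depends on the tables. Our last theorem shows that one fixed convex program does almost as well.

A function on a box has *degree* at most $t$ if it is a sum of functions of at most $t$ variables. A *pseudo-measure* of degree $t$ is a linear functional $\tilde E$ on these functions such that $\tilde E[g^2]\ge0$ whenever $g$ has degree at most $t/2$. The pseudo-measures with $\tilde E1=1$ form the feasible set of Lasserre's semidefinite relaxation [15]. For $t=24\varepsilon n$, this relaxation has size $2^{O(j\varepsilon n)}\le T(n)$.

**Theorem 11.** *Let $q$ be fixed, $j$ sufficiently large and $G$ good. For every real score $f$ and every pseudo-measure of degree $24\varepsilon n$ on $[q]^V$ with $\tilde E1=1$,*
$$\tilde Ef\le\max f+2^{-n/\log\log n}\|f\| .$$
*In particular, for integer scores with $\|f\|<2^{n/\log\log n}$, rounding down the value of the relaxation gives $\max f$.*

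**Proof.** Normalize $\|f\|=1$ and put $\varphi=\max f-f$. Then $\varphi$ is a sum of functions of at most two variables, whose largest absolute values total at most 2. Let $\theta=e^{-\varepsilon^{15}n/3}$.

We prove the following claim by induction on $h\le2q/\delta$. *If $\mathcal D$ has size at most $h\delta n/2$, and $\tilde E$ is a pseudo-measure on $\mathcal D$ of degree at least $23\varepsilon n+h\varepsilon^{9/2}n$, then*
$$\tilde E\varphi\ge-(2^h-1)\,\theta\,\tilde E1 .$$
The case $h=2q/\delta$ gives the theorem, and the case $h=0$ is vacuous.

If $\tilde E1=0$, then $\tilde E\varphi=0$, so assume $\tilde E1=1$. The indicator $1_\alpha$ of a partial assignment is its own square, so $\tilde E$ defines a local family. If $\mathcal D$ has scale $\lambda_0$, Lemma 4 gives $\tilde E\varphi\ge0$.

Otherwise, form the children of $\mathcal D$ with $\Lambda=\lambda_0$. Put $s=\varepsilon^5n$ and $\kappa=\varepsilon^{10}n$. All the squares used below have degree $O(j\varepsilon^5n)$, which is within the allowance $\varepsilon^{9/2}n$ for one step.

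*Choosing a child.* Draw $s$ independent uniform vertices, and split $\tilde E$ according to the assignment $\alpha$ on them. Suppose $\alpha$ is consistent with no child. Lemma 6 then gives $\mathrm{opt}(\mathcal D|\alpha)<\mathrm{opt}(\mathcal D)-\tau$, and Lemma 4 gives $\tilde E[1_\alpha\varphi]\ge0$.

Allocate each remaining $\alpha$ to the first child consistent with it. For a child $\mathcal C$, let $\omega_{\mathcal C}$ be the sum of its allocated indicators, averaged over the sample. It is a sum of squares, and
$$\tilde E\varphi\ge\sum_{\mathcal C}\tilde E[\omega_{\mathcal C}\varphi],\qquad\sum_{\mathcal C}\tilde E\omega_{\mathcal C}\le1.\tag{7}$$

Fix $\mathcal C=\prod_vC_v$ and write $\omega=\omega_{\mathcal C}$. Let $z_v$ indicate that $x_v\notin C_v$. Put $z_I=\prod_{v\in I}z_v$ and $N=\sum_vz_v$. The function $(1-N/n)^s$ is the average sum of all sampled indicators consistent with $\mathcal C$. So $(1-N/n)^s-\omega$ is also a sum of squares.

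*Polynomials in $N$.* Suppose a polynomial $u$ vanishes at $0,\dots,i$ and is nonnegative on the real interval $[i+1,n]$. Then $u(N)$ is a sum of squares. To see this, write
$$u(N)=\binom N{i+1}u_1(N)=\sum_{|I|=i+1}z_Iu_1(N).$$
The polynomial $u_1$ is nonnegative on $[i+1,n]$. By the Markov–Lukács theorem, it is a sum of terms of degree at most $\deg u_1$. Each term is a square multiplied by $1$, by $N-i-1$, by $n-N$, or by the product of the last two. Both $z_I(N-i-1)$ and $n-N$ are sums of squares, which proves the assertion.

Let $\Theta=(en/\kappa)^{2\kappa}$. This exceeds the number of sets of at most $2\kappa+1$ vertices. Suppose $u$ vanishes at $0,\dots,2\kappa$ and $|u|\le\gamma$ on $[2\kappa+1,n]$. Applying the assertion to $\gamma\binom N{2\kappa+1}\pm u(N)$ shows that
$$\gamma\Theta\pm u(N)\ \text{ is a sum of squares.}\tag{8}$$

*Locating the deviations.* There is a polynomial $p$ of degree $O(j\varepsilon^5n)$ with
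$$p(0)=1,\qquad p(1)=\dots=p(2\kappa)=0,\qquad |p|\le\Theta^{-2}\ \text{ on }[\kappa,n].$$
To construct it, start with $\prod_{i=1}^{2\kappa}(1-t/i)$, which is bounded by $\Theta$ on $[0,n]$. Multiply by a rescaled Chebyshev polynomial of degree $O(\sqrt{n/\kappa}\,\ln\Theta)$ that equals 1 at 0 and is bounded by $\Theta^{-3}$ on $[\kappa,n]$. This construction goes back to [10]; see [13] for related sum-of-squares certificates.

Put
$$\Gamma=\sum_{|I|\le\kappa}z_I\,p(N-|I|)^2=\sum_{i\le\kappa}\binom Nip(N-i)^2,\qquad R=1-\Gamma .$$
As a polynomial in $N$, $\Gamma$ equals 1 at $0,\dots,\kappa$ and vanishes at $\kappa+1,\dots,2\kappa$. On $[2\kappa+1,n]$ it lies in $[0,\Theta^{-3}]$.

Applying (8) to $R^2-R$ gives $\tilde E[R^2]\le\tilde ER+\Theta^{-2}$. Since $2\tilde ER\le\tilde E[R^2]+1$, it follows that $\tilde E[R^2]\le2$.

The polynomial $\big(e^{-s\kappa/n}-(1-N/n)^s\big)R^2$ vanishes at $0,\dots,\kappa$ and is nonnegative on $[\kappa+1,n]$. Hence $\tilde E[\omega R^2]\le2e^{-\varepsilon^{15}n}$. By Cauchy–Schwarz, applied to each term of $\varphi$,
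$$|\tilde E[\omega R]|,\ |\tilde E[\omega R\varphi]|\le3e^{-\varepsilon^{15}n/2}.\tag{9}$$

*Passing to smaller boxes.* For $|I|\le\kappa$, define the pseudo-measure
$$\tilde E_I[g]=\tilde E[\omega z_I\,p(N-|I|)^2g].$$
Applying (8) to $\sum_{i\le\kappa}\binom Ni(N-i)p(N-i)^2$ gives
$$\sum_I\sum_{v\notin I}\tilde E_I[z_v]\le n\Theta^{-2}\,\tilde E\omega.\tag{10}$$

Let $\pi_I$ act on each $v\notin I$ by replacing any value outside $C_v$ with a fixed member of $C_v$. Comparing the terms of $\varphi$ one at a time gives
$$\big|\tilde E_I[\varphi-\varphi\circ\pi_I]\big|\le4\sum_{v\notin I}\tilde E_I[z_v].$$
The functional $g\mapsto\tilde E_I[g\circ\pi_I]$ is a pseudo-measure on the image of $\pi_I$. That image is a box of size at most
$$h\delta n/2-\delta n+q\kappa\le(h-1)\delta n/2,$$
so the induction hypothesis applies to it.

By (7), (9) and Lemma 7, the masses $\tilde E_I1$ total at most 2 over all children and all $I$. Split $\omega=\omega\Gamma+\omega R$ in (7), and use (9) and (10). This gives
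$$\tilde E\varphi\ge-2(2^{h-1}-1)\theta-4n\Theta^{-2}-3(eqm)^re^{-\varepsilon^{15}n/2}\ge-(2^h-1)\theta .$$
The last inequality holds because $(eqm)^r=\exp(O(j\varepsilon^{16}n))$ and $\Theta\ge e^{2\varepsilon^{10}n}$. ∎

## 4. Concluding remark

For a fixed number of values per variable, logarithmic treewidth is not the boundary of structural tractability for the MAP problem, even when the tables are arbitrary. Our structures are random and astronomically large, the saving in the exponent is only a power of $\log\log n$, and the polynomial class comes from padding. We make no practical claim.

Several questions remain open. We do not compute posterior probabilities exactly. We do not show that the abduction systems are totally unimodular. Marx's conjecture [17], which allows unbounded domains, is unaffected.

We also do not settle the conjecture of Aboulker et al. [2], since our program is semidefinite and has a nonzero error bound. Theorem 11 does show that a proof of their conjecture could not extend to semidefinite formulations with error $2^{-n/\log\log n}\|f\|$. It would be interesting to know whether the Sherali–Adams relaxation is already exact at level $o(n)$ on these graphs, which would refute the conjecture.
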